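# Locally Optimal Vector Quantization in Compressive Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the average reconstruction distortion of compressive sensing (CS) when Gaussian measurements are encoded by a locally optimal vector quantizer. The asymptotic formula is exact, and it depends on the codebook only through its measurement distortion. It is attained by a thresholding algorithm that treats the quantization error as noise. To first order, therefore, no decoder benefits from knowing the quantization regions. As a consequence, for polynomially sparse signals, an optimal vector quantizer of any fixed rate is worse by an unbounded factor than one sign bit per measurement.

## I. Introduction

In compressive sensing (CS), a $K$-sparse signal in $\mathbb R^N$ is recovered from $m$ linear measurements. When the measurements are quantized, a decoder can regard the quantization error as additive noise. Alternatively, it can search for a signal whose measurements lie in the observed quantization region. The second approach is called *consistent reconstruction*. For scalar quantizers it improves the squared error from order $K/m$ to order $(K/m)^2$, up to logarithmic factors [2], [3], [4].

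Dai, Pham and Milenkovic [1] studied two ways of improving quantized CS. The first is to reduce the measurement distortion, by Lloyd's algorithm or by a vector quantizer designed for a white Gaussian source. The second is to use consistent versions of basis pursuit and subspace pursuit, which they formulated for both scalar and vector quantizers. In one of their simulations, the scalar quantizer with the smaller measurement distortion gave the larger reconstruction distortion. This suggests a question: *how much is consistent reconstruction worth once the vector quantizer has been optimized?*

Earlier work shows that the error of a good vector quantizer resembles white noise. Zamir and Feder [5] proved this for optimal lattices, and Agrell and Allen [6] extended whiteness to locally optimal lattices. The closest results are those of Kipnis and Reeves [7] (see also [8]). They showed that a Lipschitz estimator performs alike on the output of a random spherical code and on that of a Gaussian channel. Such an estimator does not use the quantization regions, so these results do not limit consistent reconstruction. Whiteness does not limit it either, since scalar quantization also has a white error.

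We show that, after optimization, consistent reconstruction gives no first-order gain. For $K\ln(N/K)\ll m$, we compute the distortion of the best decoder, including its leading constant, and attain it without using the regions. The result holds for every local minimum of the measurement distortion. This matters because Lloyd's algorithm is a local method, and a Gaussian source can have several local optima [9]. The result fails for some other fixed points of Lloyd's algorithm, even ones that asymptotically attain the distortion rate function.

The proof starts from the second-order optimality condition, which bounds the surface area of the regions. We turn this bound into one on the information available to a decoder, using the Gaussian multi-bubble theorem of Milman and Neeman [10]. Novaga and Song [11] earlier combined that theorem with Gaussian smoothing to bound the surface area of parallelohedra. The factor $\sqrt2$ in our Lemma 3 is the one that appears in their work.

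Section II introduces the model. Section III states the distortion results, and Section IV gives the reconstruction algorithm. The main proofs are in the Appendix.

## II. Preliminaries

### A. Compressive Sensing (CS)

The signal $\mathbf x\in\mathbb R^N$ takes values $u_1,\dots,u_K$ at distinct, uniformly random positions $j_1,\dots,j_K$, and vanishes elsewhere. The vector $(u_1,\dots,u_K)$ is independent of the positions and uniform on the unit sphere. Thus the nonzero entries are i.i.d. Gaussian variables normalized to unit energy. We denote the support by $T$.

The matrix $\mathbf\Phi\in\mathbb R^{m\times N}$ has i.i.d. $\mathcal N(0,1)$ entries and is independent of $\mathbf x$. The measurement vector $\mathbf Y=\mathbf\Phi\mathbf x$ then has the standard Gaussian law $\gamma$. We write $\gamma^+$ for surface measure weighted by the Gaussian density, $\operatorname{Per}$ for the corresponding perimeter, and $\|\cdot\|$ for the Euclidean norm.

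### B. Vector Quantization and Lloyd's Algorithm

A codebook $\mathcal C=\{\omega_1,\dots,\omega_M\}\subset\mathbb R^m$ consists of distinct levels and has rate $\frac1m\log_2M$. It is fixed before $\mathbf\Phi$ is drawn. Let $\mathcal R_i$ be the nearest-neighbor region of $\omega_i$, and put $p_i=\gamma(\mathcal R_i)$ and $F_{ij}=\mathcal R_i\cap\mathcal R_j$. Let $\hat{\mathbf Y}$ be the level nearest to $\mathbf Y$, and let $r(\mathbf y)=\min_i\|\mathbf y-\omega_i\|$.

The measurement and reconstruction distortions are
$$d=\frac1m\mathrm E\,r(\mathbf Y)^2,\qquad D_{rec}=\inf_{\hat{\mathbf x}}\mathrm E\|\hat{\mathbf x}(\mathbf\Phi,\hat{\mathbf Y})-\mathbf x\|^2 .$$
The infimum is over all measurable decoders, which may depend on $\mathcal C$. It therefore covers the modified algorithms of [1]. We write $D_{or}$ for the same infimum when an oracle also supplies $T$.

A codebook is *centroidal* if $\omega_i=\mathrm E[\mathbf Y\mid\mathbf Y\in\mathcal R_i]$ for all $i$. These codebooks are the fixed points of Lloyd's algorithm.

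The gradient of $md$ with respect to $\omega_i$ is $2\int_{\mathcal R_i}(\omega_i-\mathbf y)\,d\gamma$. If $\omega_i$ moves with velocity $\mathbf v$, the facet $F_{ij}$ moves outward with normal speed $\langle\mathbf y-\omega_i,\mathbf v\rangle/\|\omega_i-\omega_j\|$. This gives the classical formula [12] for the Hessian with respect to $\omega_i$, namely $2p_i(\mathbf I-\mathbf J_i)$, where
$$\mathbf J_i=\frac1{p_i}\sum_{j\ne i}\int_{F_{ij}}\frac{(\mathbf y-\omega_i)(\mathbf y-\omega_i)^*}{\|\omega_i-\omega_j\|}\,d\gamma^+ .$$
At a fixed point, $\mathbf J_i$ is the derivative of the Lloyd update of $\omega_i$ with respect to $\omega_i$.

**Definition 1.** The *instability* of a centroidal codebook is
$$\kappa=\frac1m\sum_ip_i\operatorname{tr}\mathbf J_i=\frac1m\sum_i\sum_{j\ne i}\int_{F_{ij}}\frac{r^2}{\|\omega_i-\omega_j\|}\,d\gamma^+ .\tag{1}$$
A centroidal codebook is *stable* if $\kappa\le1$.

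Every local minimum of $d$ is stable, since its gradient vanishes and each $\mathbf I-\mathbf J_i$ is positive semidefinite. It is enough that no small move of a single level reduces $d$.

## III. Distortion Analysis

All limits are taken along sequences with the following properties.

**Assumptions I:**

1. $K\to\infty$, $N/K\to\infty$, $m\le N$, and $K\ln(N/K)=o(m)$.
2. The codebooks are centroidal, and $d$ stays in a compact subset of $(0,1)$.

We use the notation
$$\sigma^2=\frac d{1-d},\qquad\Lambda=\frac{\sqrt m}\sigma,\qquad L=\ln\frac NK,\qquad\nu=\frac{K\sigma^2}m,\qquad\psi=\frac4{3\sqrt\pi}(\nu L)^{3/2}.$$
Note that $\nu=K/\Lambda^2$ and $\nu L\to0$.

### A. Reconstruction Distortion of Stable Quantizers

**Theorem 1.** Under Assumptions I, every sequence of stable codebooks satisfies
$$D_{rec}=(1+o(1))\left[\frac{K\sigma^2}m+\frac4{3\sqrt\pi}\left(\frac{K\sigma^2}m\ln\frac NK\right)^{3/2}\right].\tag{2}$$

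The bracket equals $\nu+\psi$. The term $\nu$ is the cost of estimating $K$ entries in Gaussian noise of variance $\Lambda^{-2}$. The term $\psi$ is the energy of the entries below $\sqrt{2L}/\Lambda$, the familiar detection threshold in such noise [13]. The second term dominates when $m\ll KL^3$, and the first when $m\gg KL^3$.

The lower bound is proved in Appendix C and the upper bound in Appendix D.

**Remark 1.** Optimal codebooks of rate $R$ have $d\to2^{-2R}$, by the rate distortion theorem. Hence (2) holds for them with $\sigma^2=1/(2^{2R}-1)$.

**Remark 2.** In (2), the reconstruction distortion tends to zero while $d$ does not. The lower bound in [1, Sec. III-E] would exclude this. That bound, however, is valid only for the component of the quantization error in the span of the columns indexed by $T$.

### B. Comparison with Scalar Quantization

The sign quantizer has codebook $\{\pm\sqrt{2/\pi}\}^m$. It is centroidal, with $d=1-2/\pi$.

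**Corollary 1.** Let Assumption I.1 hold, and let $K\le N^{1-c}$ for a constant $c>0$. Put $\xi=KL/m$, so that $\xi\to0$.

1. Stable codebooks satisfying Assumption I.2 have $D_{rec}=\Omega(\xi^{3/2})$. The sign quantizer has $D_{rec}=O(\xi^2)$.
2. For every $R>0$ there are centroidal codebooks with rate tending to $R$, with $d\to2^{-2R}$, and with $D_{rec}=O(\xi^{7/4})$.

*Proof:* The lower bound follows from Theorem 1. For the upper bounds we use [3, Theorem 2]. It states that if
$$m'\ge\frac2{\epsilon_0}\Big(2K\ln N+4K\ln\frac{17}{\epsilon_0}+\ln\frac1p\Big),$$
then, with probability at least $1-p$, any two $K$-sparse unit vectors with the same $m'$ Gaussian sign measurements are within distance $\epsilon_0$. Take $p=N^{-2}$ and $\epsilon_0=CK\ln N/m'$ for a large constant $C$. Since $\ln N\le L/c$, any $m'\le N$ signs give distortion $O((KL/m')^2)$. The choice $m'=m$ proves part 1.

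For part 2, use signs on $m'=\lceil m\xi^{1/8}\rceil=o(m)$ coordinates and an optimal codebook of rate $R$ on the others. A product of centroidal codebooks is centroidal. ∎

Part 2 shows that Theorem 1 does not follow from asymptotic optimality of the measurement distortion. The corollary exhibits, for vector quantizers, a strong form of the reversal observed in [1]. It does not explain that particular simulation, which compared two scalar quantizers.

### C. General Fixed Points of Lloyd's Algorithm

When the support is known, the gain from using the regions is at most the instability. Put $\bar\kappa=\max(\kappa,1)$, which may grow with $m$.

**Theorem 2.** Under Assumptions I,
$$(1-o(1))\frac\nu{\bar\kappa}\le D_{or}\le(1+o(1))\,\nu .$$

### D. Sensitivity of the Quantizer Output

The lower bounds rest on counting the levels that a small perturbation of the measurements can reach. For $0<t<1$, write
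$$\mathbf Y=\mathbf Y_0+t\mathbf G,\qquad\mathbf Y_0\sim\mathcal N(0,(1-t^2)\mathbf I),\quad\mathbf G\sim\mathcal N(0,\mathbf I),\tag{3}$$
with $\mathbf Y_0$ and $\mathbf G$ independent. A *list* is a subset of $\mathcal C$ that depends only on $\mathbf Y_0$.

**Theorem 3.** Let Assumptions I hold and let the codebooks be stable. Suppose that $t\to0$ and $n=t^2\Lambda^2\to\infty$, and fix $\epsilon\in(0,1)$.

1. Some list of at most $e^{(1+\epsilon)n/2}$ levels contains $\hat{\mathbf Y}$ with probability tending to one.
2. Every list of at most $e^{(1-\epsilon)n/2}$ levels contains $\hat{\mathbf Y}$ with probability tending to zero.

To first order, $n/2$ equals $\frac m2\ln(1+t^2/\sigma^2)$. This is the information that a Gaussian channel with noise variance $\sigma^2$ would carry about the perturbation. The theorem allows $n$ to grow arbitrarily slowly, so it applies to the contribution of a single small entry of $\mathbf x$. The proof is in Appendix B.

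## IV. A Reconstruction Algorithm for Vector Quantized CS

The algorithm below uses the codebook only through the number $d$. Its ingredients are known. The treatment of a nonlinearity as a gain plus noise follows Plan and Vershynin [14]. The correction of a pilot estimate on fresh rows follows Ndaoud and Tsybakov [15]. The thresholding rule is the firm shrinkage of Gao and Bruce [16].

Fix $\epsilon\in(0,1/4)$, and put
$$\tau_0=\frac{1+2\epsilon}\Lambda,\qquad\lambda=(1+\epsilon)\tau_0\sqrt{2L}.$$
Let $\eta$ be the continuous function with $\eta(z)=0$ for $|z|\le\lambda$ and $\eta(z)=z$ for $|z|\ge(1+\epsilon)\lambda$, affine on the two remaining intervals.

**Algorithm 1.**

**Input:** $K$, $d$, $\mathbf\Phi$, $\hat{\mathbf Y}$.

1. Draw a uniformly random orthogonal $m\times m$ matrix $\mathbf O$. Split $\mathbf O\mathbf\Phi$ into blocks $\mathbf A_1,\mathbf A_2$ with $m_1=\lceil\epsilon m\rceil$ and $m_2=m-m_1$ rows. Split $\mathbf O\hat{\mathbf Y}/(1-d)$ into $\mathbf y_1,\mathbf y_2$ in the same way.
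2. Keep the $K$ entries of largest magnitude in $\mathbf Z_1=\mathbf A_1^*\mathbf y_1/m_1$. Project the result onto the unit ball to obtain $\tilde{\mathbf x}$.
3. Compute $\mathbf Z_2=\tilde{\mathbf x}+\mathbf A_2^*(\mathbf y_2-\mathbf A_2\tilde{\mathbf x})/m_2$.

**Output:** The projection of $\eta(\mathbf Z_2)$ onto the unit ball, with $\eta$ applied entrywise.

**Theorem 4.** Under Assumptions I, the distortion of Algorithm 1 is at most $(1+C\epsilon+o(1))(\nu+\psi)$, where $C$ is an absolute constant.

Stability is not needed here. Thus, among centroidal codebooks with a given measurement distortion, the locally optimal ones are asymptotically the worst for reconstruction.

## Appendix

### A. Three Lemmas

Assumptions I are in force throughout. Define the effective noise $\mathbf w=\hat{\mathbf Y}/(1-d)-\mathbf Y$.

**Lemma 1.** The variables $r(\mathbf Y)^2$, $\langle\mathbf Y,\mathbf w\rangle$ and $\|\mathbf w\|^2$ have means $md$, $0$ and $m\sigma^2$, respectively. Each has variance $O(m)$.

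*Proof:* The function $r$ is 1-Lipschitz, so the Gaussian Poincaré inequality gives $\operatorname{Var}(r^2)\le4md$. Also $\operatorname{Var}\|\mathbf Y\|^2=2m$. The centroid condition gives
$$\|\hat{\mathbf Y}\|^2=\mathrm E\big[\|\mathbf Y\|^2-r^2\,\big|\,\hat{\mathbf Y}\big].$$
Hence $\|\hat{\mathbf Y}\|^2$ has mean $m(1-d)$ and variance $O(m)$. The same holds for $\langle\mathbf Y,\hat{\mathbf Y}\rangle=\frac12(\|\mathbf Y\|^2+\|\hat{\mathbf Y}\|^2-r^2)$. The remaining claims follow by expanding $\mathbf w$. ∎

**Lemma 2.** There is a partition $W_0,\dots,W_M$ of $\mathbb R^m$, up to null sets, such that $W_i\subset\mathcal R_i$ for $i\ge1$, $\gamma(W_0)\to0$, and
$$\sum_{i=0}^M\operatorname{Per}(W_i)\le(1+o(1))\sqrt{2\bar\kappa}\,\Lambda .$$

*Proof:* On $F_{ij}$, the outward normal component of $\mathbf y-\omega_i$ is $\frac12\|\omega_i-\omega_j\|$. The divergence theorem on each region gives
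$$\frac12\sum_i\sum_{j\ne i}\|\omega_i-\omega_j\|\,\gamma^+(F_{ij})=m-\mathrm E\langle\mathbf Y,\mathbf Y-\hat{\mathbf Y}\rangle=m(1-d).$$
By (1) and the Cauchy–Schwarz inequality,
$$\sum_i\sum_{j\ne i}\int_{F_{ij}}r\,d\gamma^+\le m\sqrt{2\kappa(1-d)}.\tag{4}$$

Since $\|\nabla r\|=1$ almost everywhere, the coarea formula gives $\int_0^\infty\gamma^+(\{r=s\})\,ds=1$. We can therefore choose
$$r_0\in[\sqrt{md}-2m^{1/4},\ \sqrt{md}-m^{1/4}]$$
with $\gamma^+(\{r=r_0\})\le1$. Put $W_0=\{r\le r_0\}$ and $W_i=\mathcal R_i\setminus W_0$.

Lemma 1 and Chebyshev's inequality give $\gamma(W_0)=O(m^{-1/2})$. The surface $\{r=r_0\}$ contributes at most 2 to the sum of the perimeters. By (4), the facets contribute at most
$$\frac{m\sqrt{2\kappa(1-d)}}{r_0}=(1+o(1))\sqrt{2\kappa}\,\Lambda .$$
Since $\Lambda\to\infty$, the lemma follows. ∎

**Lemma 3.** Let $\Omega_1,\dots,\Omega_q$ partition a standard Gaussian space of any finite dimension, and let $v_i$ be their measures. Then
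$$\sum_iv_i\sqrt{2\ln(1/v_i)}\le\frac1{\sqrt2}\sum_i\operatorname{Per}(\Omega_i)+4 .$$

*Proof:* We may assume that $q\ge2$, that all $v_i$ are positive, and that all perimeters are finite. Taking a product with another Gaussian space changes neither side, so we may also assume that the dimension is at least $q$.

The multi-bubble theorem [10] states that, in dimension at least $q-1$, the total Gaussian perimeter of $q$ sets partitioning the space with prescribed positive measures is minimized by the Voronoi regions of $q$ equidistant points. After a rotation, it therefore suffices to treat
$$\Omega_i=\{\mathbf g:g_i+\mu_i=H(\mathbf g)\},\qquad H(\mathbf g)=\max_{j\le q}(g_j+\mu_j).$$
The outward normals of $\Omega_i$ have the form $(\mathbf e_j-\mathbf e_i)/\sqrt2$. Integration by parts gives $\mathrm E[g_i;\Omega_i]=\operatorname{Per}(\Omega_i)/\sqrt2$. Hence
$$\frac1{\sqrt2}\sum_i\operatorname{Per}(\Omega_i)=\mathrm EH-\sum_iv_i\mu_i .\tag{5}$$

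Let $h$ be the median of $H$. Then $h\ge\mu_i$ for every $i$. Also $h\le\mathrm EH+1$, because $\operatorname{Var}H\le1$. By independence,
$$v_i\ge\Pr(g_i\ge h-\mu_i)\,\Pr\Big(\max_{j\ne i}(g_j+\mu_j)\le h\Big)\ge\frac1{2\sqrt{2\pi}}e^{-(h-\mu_i+1)^2/2}.$$
It follows that $\sqrt{2\ln(1/v_i)}\le h-\mu_i+3$. Average this inequality with weights $v_i$ and use (5). ∎

### B. Proof of Theorem 3

We begin with an estimate that does not require stability. In the setting of (3), define
$$\varphi_i(\mathbf y_0)=\Pr(\mathbf y_0+t\mathbf G\in W_i),\qquad\ell_i=\sqrt{2\ln\big(1/\varphi_i(\mathbf Y_0)\big)}.$$
The variables $\ell_i$ depend only on $\mathbf Y_0$, and
$$\sum_{i=0}^Me^{-\ell_i^2/2}=1.\tag{6}$$
Let $I$ be the index with $\mathbf Y\in W_I$, and put $\ell=\ell_I$. With probability tending to one, $I\ge1$ and $\hat{\mathbf Y}=\omega_I$.

**Proposition 1.** Uniformly in $t\in(0,1)$,
$$\mathrm E\ell\le(1+o(1))\sqrt{\bar\kappa}\,t\Lambda+4 .$$

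*Proof:* Apply Lemma 3 to the sets $(W_i-\mathbf y_0)/t$. Its left side is $\mathrm E[\ell\mid\mathbf Y_0=\mathbf y_0]$. The perimeter of $(W_i-\mathbf y_0)/t$ is $t$ times the integral of the $\mathcal N(\mathbf y_0,t^2\mathbf I)$ density over the reduced boundary of $W_i$. Its average over $\mathbf Y_0$ is therefore $t\operatorname{Per}(W_i)$. Now use Lemma 2. ∎

*1) Short lists.* Put
$$\mathbf w_0=\frac{\hat{\mathbf Y}}{1-d}-\mathbf Y_0=\mathbf w+t\mathbf G .$$
We can write $\mathbf G=t\mathbf Y+\sqrt{1-t^2}\,\mathbf G'$, where $\mathbf G'$ is standard Gaussian and independent of $\mathbf Y$. By Lemma 1,
$$\langle\mathbf G,\mathbf w_0\rangle=t\|\mathbf G\|^2+t\langle\mathbf Y,\mathbf w\rangle+\sqrt{1-t^2}\langle\mathbf G',\mathbf w\rangle=tm+O_P(\sqrt m).$$
Since $t\to0$, we also have $\|\mathbf w_0\|=(1+o_P(1))\sigma\sqrt m$. As $t\sqrt m\to\infty$,
$$\frac{\langle\mathbf G,\mathbf w_0\rangle}{\|\mathbf w_0\|}=(1+o_P(1))\sqrt n .\tag{7}$$

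Given $\mathbf Y_0$, each level $\omega$ in a list determines a fixed vector $\omega/(1-d)-\mathbf Y_0$. The component of $\mathbf G$ in that direction exceeds $\sqrt{(1-\epsilon/2)n}$ with probability at most $e^{-(1-\epsilon/2)n/2}$. By (7) and a union bound, a list of at most $e^{(1-\epsilon)n/2}$ levels contains $\hat{\mathbf Y}$ with probability at most $o(1)+e^{-\epsilon n/4}$. This proves part 2.

*2) Long lists.* By (6), the list $\{\omega_i:\ell_i^2\le(1-\epsilon)n\}$ has at most $e^{(1-\epsilon)n/2}$ members. Part 2 holds for every fixed $\epsilon$, so $\mathrm E(1-\ell/\sqrt n)_+\to0$.

For stable codebooks, Proposition 1 gives $\mathrm E\ell/\sqrt n\le1+o(1)$. Hence $\mathrm E(\ell/\sqrt n-1)_+\to0$ as well. The list $\{\omega_i:\ell_i^2\le(1+\epsilon)n\}$ now proves part 1. ∎

### C. The Lower Bounds in Theorems 1 and 2

Put $a=\sqrt{2L}/\Lambda$, so that $Ka^2=2\nu L\to0$. The density of $u_1$ is $c_K(1-u^2)^{(K-3)/2}$, with $c_K\sim\sqrt{K/(2\pi)}$. For each fixed $\alpha>0$, it follows that
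$$K\,\mathrm E\big[u_1^2;\,|u_1|\le\alpha a\big]=(\alpha^3+o(1))\psi,\qquad\Pr(|u_1|\le a)=O(\sqrt{\nu L}).\tag{8}$$

It suffices to consider deterministic decoders that take values in the unit ball and are defined for every level. We bound the error separately on the entries above and below $a$.

*1) Large entries.* We show that every decoder, even one that knows $T$, satisfies
$$\mathrm E\sum_{l=1}^K(\hat x_{j_l}-u_l)^2\mathbf 1\{|u_l|>a\}\ge(1-o(1))\frac\nu{\bar\kappa}.\tag{9}$$

Choose $k\to\infty$ with $k\le K$ and $k\sqrt{\nu L}\to0$. Put
$$S=\{j_1,\dots,j_k\},\qquad n=\sqrt k,\qquad t=\frac{\sqrt{n/\bar\kappa}}\Lambda .$$
Write $\mathbf x_S=\rho\mathbf z$ with $\|\mathbf z\|=1$. With probability tending to one, $\rho^2\ge k/(2K)$. Condition on the positions, and on values $u_{k+1},\dots,u_K$ for which this inequality holds. The estimates below are uniform in these data.

The vector $\mathbf z$ is uniform on the unit sphere of $\mathbb R^S$. Define $\theta\in(0,\pi/2)$ by
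$$\sin\theta=t/\rho\le\sqrt{2n\nu/k}.$$
Generate $\mathbf z$ from a uniformly random orthonormal pair $(\mathbf z_0,\mathbf v)$ in $\mathbb R^S$, by setting
$$\mathbf z=\cos\theta\,\mathbf z_0+\sin\theta\,\mathbf v,\qquad\mathbf v'=-\sin\theta\,\mathbf z_0+\cos\theta\,\mathbf v .$$
Then $(\mathbf z,\mathbf v')$ is also a uniformly random orthonormal pair, and $\mathbf v=\sin\theta\,\mathbf z+\cos\theta\,\mathbf v'$.

The vector $\mathbf x^0=\mathbf x-t\mathbf v$ is orthogonal to $\mathbf v$ and has squared norm $1-t^2$. Thus $\mathbf Y_0=\mathbf\Phi\mathbf x^0$ and $\mathbf G=\mathbf\Phi\mathbf v$ have the joint law (3). Proposition 1 gives $\mathrm E\ell\le(1+o(1))\sqrt n$.

We use the spherical cap bound [17] twice. It states that a uniform unit vector in $\mathbb R^{k-1}$ has a component larger than $s/\sqrt{k-1}$ in a given direction with probability at most $e^{-s^2/2}$.

First condition on $\mathbf\Phi$ and $\mathbf z_0$. This fixes all the $\ell_i$. It also fixes the vectors
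$$\mathbf f_i=\hat{\mathbf x}(\mathbf\Phi,\omega_i,T)_S-\mathbf x^0_S,\qquad i\ge1,$$
while $\mathbf v$ remains uniform on the unit sphere of $\mathbf z_0^\perp\subset\mathbb R^S$. By (6) and a union bound, with probability at least $1-e^{-\sqrt n/2}$,
$$\langle\mathbf v,\mathbf f_i\rangle\le\frac{\ell_i+n^{1/4}}{\sqrt{k-1}}\|\mathbf f_i\|\quad\text{for all }i\ge1\text{ with }\ell_i<\infty.\tag{10}$$

Next condition on $\mathbf\Phi$ and $\mathbf z$ instead. This fixes the error $\mathbf e=\hat{\mathbf x}_S-\mathbf x_S$, while $\mathbf v'$ is uniform on the unit sphere of $\mathbf z^\perp$. With probability at least $1-2e^{-\sqrt n/2}$,
$$|\langle\mathbf v,\mathbf e\rangle|\le\Big(\sin\theta+\frac{n^{1/4}}{\sqrt{k-1}}\Big)\|\mathbf e\|.\tag{11}$$

If $I\ge1$, then $\mathbf f_I=\mathbf e+t\mathbf v$, so $t=\langle\mathbf v,\mathbf f_I\rangle-\langle\mathbf v,\mathbf e\rangle$. Combining (10) and (11) gives
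$$\|\mathbf e\|+t\ge\frac{t\sqrt{k-1}}{\ell+\beta},\qquad\beta=2n^{1/4}+\sqrt{2n\nu}=o(\sqrt n).\tag{12}$$

Now remove all conditioning. Let $\mathcal E$ be the event that $\rho^2\ge k/(2K)$, that (12) holds, and that $|u_l|>a$ for all $l\le k$. By the preceding estimates, (8) and the choice of $k$, we have $\Pr(\mathcal E)\to1$. Hölder's inequality gives
$$\mathrm E\big[(\ell+\beta)^{-2};\mathcal E\big]\ge\frac{\Pr(\mathcal E)^3}{\big(\mathrm E[\ell+\beta;\mathcal E]\big)^2}\ge\frac{1-o(1)}n .$$
By (12), Minkowski's inequality and $k/n\to\infty$,
$$\mathrm E\big[\|\mathbf e\|^2;\mathcal E\big]\ge(1-o(1))\frac{t^2k}n=(1-o(1))\frac k{\bar\kappa\Lambda^2}.$$

This is a lower bound for the sum of the first $k$ terms in (9). All $K$ terms have the same expectation, by exchangeability. This proves (9), and with it the lower bound in Theorem 2.

*2) Small entries.* Now let the codebooks be stable, and suppose that the decoder does not know $T$. If $\nu<L^{-4}$, then $\psi=o(\nu)$ and (9) already suffices. Passing to subsequences, we may therefore assume that $\nu\ge L^{-4}$.

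Fix $\epsilon\in(0,1/2)$. Take any sequence $t\in[\epsilon a,(1-\epsilon)a]$ and condition on $|u_1|=t$. Let $\mathbf Y_0$ be the contribution of the other $K-1$ entries to $\mathbf Y$. Let $\mathbf G$ be column $j_1$ of $\mathbf\Phi$, multiplied by the sign of $u_1$. These vectors have the joint law (3), with
$$2\epsilon^2L\le t^2\Lambda^2\le2(1-\epsilon)^2L .$$
By Theorem 3, a list of at most $e^{(1-\epsilon)L}$ levels contains $\hat{\mathbf Y}$ with probability tending to one.

Condition further on $\mathbf\Phi$ and on $(j_l,u_l)_{l\ge2}$. This fixes the list and the decoder's output for each of its levels. The position $j_1$ is still uniform on $N-K+1$ indices. Each output lies in the unit ball, so it has at most
$$(\epsilon t)^{-2}\le\frac K{2\epsilon^4\nu L}$$
entries of magnitude at least $\epsilon t$. Therefore
$$\Pr\big(|\hat x_{j_1}|\ge\epsilon t\,\big|\,|u_1|=t\big)\le o(1)+\frac{Ke^{(1-\epsilon)L}}{2\epsilon^4\nu L(N-K+1)}=o(1)+O(L^3e^{-\epsilon L}).$$

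The right side tends to zero. The sequence $t$ was arbitrary, so the convergence is uniform on $[\epsilon a,(1-\epsilon)a]$. By (8) and exchangeability,
$$\mathrm E\sum_{l=1}^K(\hat x_{j_l}-u_l)^2\mathbf 1\{|u_l|\le a\}\ge(1-\epsilon)^2\big((1-\epsilon)^3-\epsilon^3-o(1)\big)\psi .$$
Adding (9) and letting $\epsilon\downarrow0$ proves the lower bound in Theorem 1. ∎

### D. Proof of Theorem 4 and of the Upper Bounds

Constants in $O(\cdot)$ may depend on $\epsilon$ and on the compact set in Assumption I.2.

*1) Reduction to Gaussian noise.* Split $\mathbf O\mathbf Y$ and $\mathbf O\mathbf w$ into blocks $\mathbf Y_b$ and $\mathbf w_b$, for $b=1,2$. Given $\mathbf x$, the restriction of $\mathbf\Phi$ to $\mathbf x^\perp$ is independent of $\mathbf Y$. We can therefore write
$$\mathbf y_b=\mathbf A_b\mathbf x+\mathbf w_b,\qquad\mathbf A_b=\mathbf Y_b\mathbf x^*+\mathbf B_b(\mathbf I-\mathbf x\mathbf x^*).$$
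Here $\mathbf B_1$ and $\mathbf B_2$ are standard Gaussian matrices, independent of each other and of $(\mathbf x,\mathbf Y,\mathbf O)$.

Given $\mathbf Y$ and $\mathbf O\mathbf Y$, the component of $\mathbf O\mathbf w$ orthogonal to $\mathbf O\mathbf Y$ has a uniformly random direction. By Lemma 1,
$$\mathrm E\langle\mathbf Y_b,\mathbf w_b\rangle^2\le\mathrm E\langle\mathbf Y,\mathbf w\rangle^2+\frac{\mathrm E\|\mathbf Y\|^2\|\mathbf w\|^2}{m-1}=O(m).\tag{13}$$

Let $\mathbf h=\mathbf x$ for $b=1$, and $\mathbf h=\mathbf x-\tilde{\mathbf x}$ for $b=2$. In both cases $\|\mathbf h\|\le2$, and $\mathbf B_b$ is independent of $(\mathbf h,\mathbf x,\mathbf Y,\mathbf O)$. Moreover,
$$\mathbf Z_b=\mathbf x-\mathbf h+\mathbf A_b^*\mathbf s/m_b,\qquad\mathbf s=\mathbf w_b+\mathbf A_b\mathbf h .$$

Choose a unit vector $\mathbf v\perp\mathbf x$, depending only on $(\mathbf x,\mathbf h)$, with $\mathbf h\in\operatorname{span}(\mathbf x,\mathbf v)$. Let $\mathbf P$ be the orthogonal projection onto this plane. The vector $\mathbf s$ depends on $\mathbf B_b$ only through $\mathbf B_b\mathbf v$, which is conditionally independent of $\mathbf B_b(\mathbf I-\mathbf P)$. Hence
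$$\mathbf Z_b=\mathbf x+\tau\mathbf g+\boldsymbol\zeta,\qquad\tau=\|\mathbf s\|/m_b,\tag{14}$$
where $\mathbf g\in\mathbb R^N$ is standard Gaussian and independent of $(\mathbf x,\mathbf v,\tau)$, and
$$\boldsymbol\zeta=\mathbf P\mathbf A_b^*\mathbf w_b/m_b+\mathbf P(\mathbf A_b^*\mathbf A_b/m_b-\mathbf I)\mathbf P\mathbf h-\tau\mathbf P\mathbf g .$$

Each of these three terms has second moment $O(1/m)$.

- The first has coordinates $\langle\mathbf Y_b,\mathbf w_b\rangle/m_b$ and $\langle\mathbf B_b\mathbf v,\mathbf w_b\rangle/m_b$. These are controlled by (13) and Lemma 1.
- The second applies a $2\times2$ matrix to $\mathbf h$. That matrix is the normalized Gram matrix of the independent standard Gaussian vectors $\mathbf Y_b$ and $\mathbf B_b\mathbf v$, minus the identity.
- The third has second moment $2\mathrm E\tau^2=O(1/m)$.

Thus $\mathrm E\|\boldsymbol\zeta\|^2=O(1/m)$.

*2) The pilot estimate.* Keeping the $K$ largest entries gives a best $K$-sparse approximation. So (14), with $b=1$, yields
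$$\|\tilde{\mathbf x}-\mathbf x\|\le2\|\boldsymbol\zeta\|+2\tau\max_{|S|\le2K}\|\mathbf g_S\| .$$
The maximum is a 1-Lipschitz function of $\mathbf g$ with mean $O(\sqrt{KL})=o(\sqrt m)$. By Lemma 1, $\tau=O(m^{-1/2})$ outside an event of probability $O(1/m)$. Gaussian concentration and Markov's inequality then give
$$\Pr(\|\tilde{\mathbf x}-\mathbf x\|>\epsilon')=O(1/m)$$
for each fixed $\epsilon'>0$.

For $b=2$ we have
$$m_2\tau\le\|\mathbf w\|+\|\mathbf h\|\big(\|\mathbf Y_2\|+\|\mathbf B_2\mathbf v\|\big).$$
Since $1/(1-\epsilon)<1+2\epsilon$, Lemma 1 and a sufficiently small choice of $\epsilon'$ give $\Pr(\tau>\tau_0)=O(1/m)$. The squared error never exceeds 4, so this event contributes $O(1/m)=o(\nu)$ to the distortion.

*3) Thresholding.* Condition on $\mathbf x$ and on a value $\tau\le\tau_0$. We bound $\mathrm E(\eta(x_j+\tau g_j)-x_j)^2$ in three cases.

- The entries outside $T$ contribute in total at most
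$$N\tau_0^2\,\mathrm E\big[g_1^2;\,|g_1|\ge(1+\epsilon)\sqrt{2L}\big]=o(K\tau_0^2).$$
- If $|x_j|>(1+2\epsilon)\lambda$, the error equals $\tau g_j$ unless $\tau|g_j|\ge\epsilon\lambda$. In that event $|g_j|\ge\epsilon\sqrt{2L}$, and the error is at most $(1+1/\epsilon)\tau|g_j|$ in magnitude, because $|\eta(z)-z|\le\lambda$. Such an entry contributes at most $(1+o(1))\tau_0^2$.
- If $0<|x_j|\le(1+2\epsilon)\lambda$, the entry contributes at most $x_j^2+\tau_0^2$, because $\eta(z)$ lies between $0$ and $z$.

Since $\lambda=(1+\epsilon)(1+2\epsilon)a$, summing and using (8) gives
$$\mathrm E\big[\|\eta(\mathbf x+\tau\mathbf g)-\mathbf x\|^2;\,\tau\le\tau_0\big]\le(1+C\epsilon+o(1))(\nu+\psi).$$

The function $\eta$ is $(1+1/\epsilon)$-Lipschitz. Restoring $\boldsymbol\zeta$ therefore changes the root mean square error by $O(m^{-1/2})=o(\sqrt\nu)$. The final projection does not increase the error. This proves Theorem 4. Randomization cannot improve on the conditional mean, so letting $\epsilon\downarrow0$ proves the upper bound in Theorem 1.

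If $T$ is known, run Algorithm 1 on the columns in $T$ and omit both thresholding operations. Parts 1 and 2 apply with $\mathbf g\in\mathbb R^K$, and (14) gives distortion at most $(1+o(1))K\tau_0^2$. Letting $\epsilon\downarrow0$ proves the upper bound in Theorem 2. ∎
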